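# When Is the Regularized Nikaido-Isoda Function of a Zero-Sum Game Convex?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Regularized Nikaido-Isoda (RNI) function turns the search for a First-order Nash Equilibrium (FNE) into a minimization problem, which is known to be convex for some non-convex games. This work determines exactly which games have a convex RNI function under every linear perturbation of the payoff. They are the unconstrained games with $L\omega\le1$, where $L$ is the regularization parameter and $\omega$ is the diameter of the set of inverse Hessians. Moreover, we show that $\omega$ controls the cost of solving the game after convexity is lost. A randomized first-order method converges linearly with gradient complexity $\widetilde O(\kappa+(\ell\omega)^2)$, where $\kappa$ is the condition number and $\ell$ is the smoothness constant. The best previous bound for these games is of order $\kappa^2$, and ours is optimal up to a logarithm when $\ell\omega\le\sqrt\kappa$. Finally, we prove that $\Omega(\ell\omega)$ gradients can be necessary for constant accuracy, even when an FNE lies at constant distance.

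## 1 INTRODUCTION

We study the two-player zero-sum game
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\qquad \mathcal X\subseteq\mathbb R^n,\ \mathcal Y\subseteq\mathbb R^m,\tag{1}$$
where $f$ is smooth but need not be convex-concave. We write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $d=n+m$. A point $z^*\in\mathcal Z$ is an *FNE* if
$$\langle\nabla_xf(z^*),x-x^*\rangle\ge0\ge\langle\nabla_yf(z^*),y-y^*\rangle\quad\text{for all }z\in\mathcal Z.$$

Tsaknakis and Hong (2021) proposed to compute such points by minimizing the RNI function, whose global minimizers are the FNEs. Since descent methods generally reach only stationary points, it matters when this function is convex. They list several classes of games for which they assert convexity.

Here we ask for the complete list. A hypothesis on the Hessian of $f$ cannot distinguish $f$ from its *tilts* $f_c(z)=f(z)-\langle c,z\rangle$, so the natural form of the question is the following.

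> *For which games is the RNI function of every tilt convex, and how much of the algorithmic benefit of convexity survives outside this class?*

Both parts are answered in terms of one quantity. Let $H(z)=\nabla^2f(z)$, and let $H(z)^+$ be its pseudo-inverse. If $\ker H(z)$ does not depend on $z$, we define
$$\omega=\sup_{a,b\in\mathbb R^d}\|H(a)^+-H(b)^+\|,\tag{2}$$
and otherwise we set $\omega=\infty$.

### 1.1 Related Work

**Merit Function-Based Approaches.** The RNI function was used for convex games by Gürkan and Pang (2009) and von Heusinger and Kanzow (2009). For non-convex games, the closest result to our classification is Example 1 of Tsaknakis and Hong (2021), which concerns sufficient conditions only. Grimmer et al. (2020) show that a different object, the saddle envelope, is convex-concave under an interaction dominance condition.

**Complexity of Non-Convex Games.** In general, finding an approximate FNE on a box takes exponentially many queries (Bernasconi et al., 2026). Accelerated rates are known under a mild violation of monotonicity (Lee and Kim, 2021), a condition that already excludes $f=(y^2-x^2)/2$.

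Su et al. (2026a,b) assume only that the Hessian eigenvalues have modulus in $[\mu,\ell]$. They obtain complexity $O(\kappa^2\log(1/\epsilon))$, where $\kappa=\ell/\mu$, and ask whether acceleration is possible. Quadratic games already require $\Omega(\kappa\log(1/\epsilon))$ steps of a linear-span method (Zhang et al., 2022). If only the distance $D$ to a solution is bounded, they require $\Omega(\ell D/\epsilon)$ steps (Nemirovski, 1992).

**Acceleration Without Convexity.** Star-convex and quasar-convex functions can be minimized at accelerated rates (Hinder et al., 2020). Our algorithm borrows the random mixing of iterates of Even et al. (2021), which Wang and Wibisono (2023) applied to such functions. What we add is an inequality that makes this technique applicable to the RNI function.

### 1.2 Contributions

- We prove that the RNI function of every tilt is convex if and only if the game is unconstrained and $L\omega\le1$ (Theorem 1). This gives sharp thresholds for strongly coupled games, and it corrects two earlier convexity claims.
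- We show that for every finite $\omega$ the RNI function is star-convex up to a multiple of its squared gradient. This gives an accelerated method whose dependence on $\omega$ is only additive (Theorem 2).
- We prove that an additive term of order at least $\ell\omega$ is unavoidable (Theorem 3).

| Setting | Earlier work | This work |
|---|---|---|
| Convexity, general game | sufficient conditions | **exact criterion** |
| Constant coupling | $\lambda>5\rho^2+12\rho\sqrt\Lambda$ | $\lambda\ge5\rho^2$, **sharp** |
| Variable coupling | $\lambda>5\rho^2+12\rho\sqrt\Lambda$ | $\lambda\ge25\rho^2$, **sharp** |
| Gradients per halving of the error | $O(\kappa^2)$ | $O((\kappa+\ell^2\omega^2)\log2\kappa)$ |

Table 1: Comparison with Tsaknakis and Hong (2021) in the first three rows and with Su et al. (2026a,b) in the last. In the middle rows, $\rho$ bounds the diagonal Hessian blocks, $L=2\rho$, and the squared singular values of $\nabla^2_{xy}f$ lie in $[\lambda,\Lambda]$. The earlier coupling condition was stated for strong convexity.

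## 2 CONVEXITY OF THE RNI FUNCTION

### 2.1 RNI Formulation

**Assumption 1.** *The game (1) satisfies the following.*

1. *The function $f$ is twice continuously differentiable on $\mathbb R^d$.*
2. *The sets $\mathcal X,\mathcal Y$ are closed and convex, with non-empty interior.*
3. *We have $\|\nabla^2_{xx}f\|\le L_x$ and $\|\nabla^2_{yy}f\|\le L_y$ everywhere, and $L>\rho:=\max\{L_x,L_y\}$.*

The interior condition can always be met by passing to affine hulls. The range of $L$ includes the one used by Tsaknakis and Hong (2021). The RNI function is
$$P(z)=\max_{z'\in\mathcal Z}\psi(z,z'),\qquad \psi(z,z')=f(x,y')-f(x',y)-\frac L2\|z-z'\|^2,\tag{3}$$
and $P_c$ denotes that of $f_c$. The function $\psi$ is $(L-\rho)$-strongly concave in each of $z$ and $z'$ separately. In particular, the maximizer $\bar z(z)=(\bar x,\bar y)$ is unique and continuous in $z$.

We associate with $z$ the two points and the vector
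$$a=(x,\bar y),\qquad b=(\bar x,y),\qquad v=a-b.$$
When $\mathcal Z=\mathbb R^d$, the maximizer is characterized by
$$\nabla_xf(b)=Lv_x,\qquad \nabla_yf(a)=Lv_y.\tag{4}$$
In that case $\bar z$ is $C^1$ by the implicit function theorem, so $P$ is $C^2$. Substituting (4) into $\nabla P(z)=\nabla_z\psi(z,\bar z)$ gives
$$\nabla P(z)=\nabla f(a)-\nabla f(b).\tag{5}$$

### 2.2 Characterization of Convexity

We begin with constraints. The first result concerns a single game and involves no tilts.

**Proposition 1.** *Suppose that Assumption 1 holds and $P$ is convex on $\mathcal Z$. Then every FNE satisfies $\nabla f(z^*)=0$.*

*Proof.* Suppose that two distinct points $z_1,z_2$ have the same maximizer $z'$. Strong concavity of $\psi(\cdot,z')$ gives
$$P\Big(\frac{z_1+z_2}2\Big)\ge\psi\Big(\frac{z_1+z_2}2,z'\Big)>\frac{P(z_1)+P(z_2)}2,$$
which contradicts convexity. Hence $\bar z$ is continuous and injective. By Brouwer's invariance of domain theorem, it maps the interior of $\mathcal Z$ onto an open set, which must lie in the interior of $\mathcal Z$.

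Therefore $\nabla_{z'}\psi(z,\bar z(z))=0$ on the interior of $\mathcal Z$, and by continuity on all of $\mathcal Z$. At an FNE we have $\bar z(z^*)=z^*$, and this equation reads $\nabla f(z^*)=0$. □

Next, we count the directions of negative curvature in the unconstrained case. We write $M[u]=u^TMu$. We denote by $\operatorname{ind}$ the number of negative eigenvalues of a quadratic form, which is invariant under linear changes of variables.

**Lemma 1.** *Suppose that Assumption 1 holds and $\mathcal Z=\mathbb R^d$. Let $H_a=H(a)$, $H_b=H(b)$, $N=\ker H_a+\ker H_b$ and $W=I/L-H_a^++H_b^+$. Then*
$$\operatorname{ind}\nabla^2P(z)=\operatorname{ind}H_a+\operatorname{ind}(-H_b)+\dim N-d+\operatorname{ind}(W|_{N^\perp}).$$

*Proof.* The Hessian of $\psi$ at $(z,\bar z)$ in the direction $(\zeta,\zeta')$ is
$$q(\alpha,\beta)=H_a[\alpha]-H_b[\beta]-L\|\alpha-\beta\|^2,\qquad \alpha=(\zeta_x,\zeta'_y),\quad \beta=(\zeta'_x,\zeta_y).\tag{6}$$
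Its $\zeta'$-block is negative definite, and the Schur complement of that block is $\nabla^2P(z)$. Thus $\nabla^2P(z)[\zeta]=\max_{\zeta'}q$ and $\operatorname{ind}q=d+\operatorname{ind}\nabla^2P(z)$.

Introduce a new variable $p\in\mathbb R^d$. The form
$$\tilde q=q+\frac1L\|p-L(\alpha-\beta)\|^2=H_a[\alpha]-H_b[\beta]-2\langle p,\alpha-\beta\rangle+\frac{\|p\|^2}L$$
has the same index as $q$. Split $\alpha=\alpha_0+\alpha_1$ along the kernel and the range of $H_a$, and split $\beta$ likewise for $H_b$. Completing the squares gives
$$\tilde q=H_a[\alpha_1-H_a^+p]-H_b[\beta_1-H_b^+p]+W[p]-2\langle p,\nu\rangle,$$
where $\nu=\alpha_0-\beta_0$ ranges over $N$. The first two terms contribute $\operatorname{ind}H_a+\operatorname{ind}(-H_b)$.

Write $p=p_0+p_1\in N\oplus N^\perp$, and let $\Pi_N$ be the projection onto $N$. The last two terms equal
$$W[p_1]-2\big\langle p_0,\ \nu-\Pi_NW(p_1+p_0/2)\big\rangle .$$
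After a shift of $\nu$, this is the direct sum of $W|_{N^\perp}$ and the form $-2\langle p_0,\nu\rangle$ on $N\times N$, whose index is $\dim N$. □

**Theorem 1.** *Suppose that Assumption 1 holds. Then $P_c$ is convex on $\mathcal Z$ for every $c\in\mathbb R^d$ if and only if*
$$\mathcal Z=\mathbb R^d\quad\text{and}\quad L\omega\le1 .$$

*Proof.* Suppose first that $\mathcal Z\ne\mathbb R^d$. Take a boundary point $z^*$ with a non-zero outer normal $(\nu_x,\nu_y)$, and choose $c$ so that $\nabla f_c(z^*)=(-\nu_x,\nu_y)$. Then $z^*$ is an FNE of $f_c$ with non-zero gradient. By Proposition 1, $P_c$ is not convex.

Now let $\mathcal Z=\mathbb R^d$. Every ordered pair $(a,b)$ is associated with some point and some tilt. Indeed, by (4) it suffices to take
$$z=(a_x,b_y),\qquad c=\big(\nabla_xf(b),\nabla_yf(a)\big)-L(a-b).$$
Let $(z',c')$ correspond in the same way to $(b,a)$. Tilts do not change Hessians, so adding the two instances of Lemma 1 gives
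$$\operatorname{ind}\nabla^2P_c(z)+\operatorname{ind}\nabla^2P_{c'}(z')=\big(2\dim N-\dim\ker H_a-\dim\ker H_b\big)+e(a,b).$$
Here $e(a,b)$ counts the eigenvalues of the form $(H_a^+-H_b^+)|_{N^\perp}$ whose modulus exceeds $1/L$.

All the functions $P_c$ are convex exactly when the left side vanishes for all $a,b$. Both terms on the right are non-negative. The first vanishes exactly when $\ker H_a=\ker H_b$. In that case the second vanishes exactly when $\|H_a^+-H_b^+\|\le1/L$. □

**Remark 1.** Items 1(a) and 1(c) of Example 1 in Tsaknakis and Hong (2021) assert convexity for constrained strongly convex-strongly concave games and for unconstrained strongly convex-strongly convex games. For $L>\rho$, neither holds in general.

For the first, take $f=\frac12(x-5)^2-\frac12y^2$ on $[-1,1]^2$ and $L=2$. Then $P=\frac12(1-x)(7+x)+y^2/6$, which is concave in $x$.

For the second, take $f=h(x)+\rho y^2/2$, where $h''$ has range $[\rho/2,\rho]$. Then $\omega=1/\rho>1/L$, so some tilt, which belongs to the same class, has a non-convex RNI function.

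For strongly coupled games, on the other hand, convexity holds more widely than was known.

**Proposition 2.** *Suppose that Assumption 1 holds with $\mathcal Z=\mathbb R^d$, $n=m$ and $L_x,L_y>0$.*

1. *Fix $Q$ with $\lambda=\sigma_{\min}^2(Q)>0$. The RNI function is convex for all such games of the form $h_1(x)+x^TQy+h_2(y)$ if and only if $\lambda\ge L_xL_y+2L\rho$.*
2. *Let $L_x=L_y=\rho$. If $\sigma_{\min}^2(\nabla^2_{xy}f)\ge(\rho+2L)^2$ everywhere, then $P$ is convex. No smaller constant suffices, already for $n=2$.*

*Proof.* 1. Suppose that the inequality holds, and let $E=\operatorname{diag}(L_xI,L_yI)$. Then $E^{-1/2}H(z)E^{-1/2}=K+\Delta(z)$, where $\|\Delta(z)\|\le1$ and $K$ is a constant symmetric matrix satisfying
$$M:=K^2-I\succeq\eta I,\qquad \eta=\frac{\lambda}{L_xL_y}-1>0 .$$
If $u=(K+\Delta)^{-1}p$, then $\|p-Ku\|^2\le\|u\|^2$. This rearranges to $M[u-M^{-1}Kp]\le M^{-1}[p]$. Hence $\|(K+\Delta)^{-1}-M^{-1}K\|\le1/\eta$, and
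$$\omega\le\frac{2}{\eta\min\{L_x,L_y\}}=\frac{2\rho}{\lambda-L_xL_y}\le\frac1L .$$

Conversely, take $h_1=L_x\sum_i\cos x_i$ and $h_2=L_y\sum_i\cos y_i$. For each $\tau\in[0,1]$, the block-diagonal part of $H$ takes both values $\pm\tau E$. Suppose that $\tau^2L_xL_y<\lambda$, and invert these two Hessians on the invariant plane of the smallest singular pair of $Q$. This gives
$$\omega\ge\frac{2\tau\rho}{\lambda-\tau^2L_xL_y}.$$
If $\lambda<L_xL_y+2L\rho$, the right side exceeds $1/L$ for some admissible $\tau$. Theorem 1 then provides a tilt, of the same form, with non-convex RNI function.

2. We have $\sigma_{\min}(H)\ge(\rho+2L)-\rho=2L$, so $\omega\le1/L$.

For sharpness, let $\sqrt\lambda<\rho+2L$. Choose $\sigma>\sqrt\lambda$ and $0<\rho'<\rho$ with $0<\sigma-\rho'<2L$. Let $R_\theta$ be the planar rotation by $\theta$, and define
$$K_\theta=\begin{pmatrix}\rho'\cos\theta\, I&\sigma R_\theta\\ \sigma R_\theta^T&\rho'\cos\theta\, I\end{pmatrix}.$$
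Let $\theta(\cdot)$ be smooth, equal to $0$ on $(-\infty,0]$ and to $\pi$ on $[1,\infty)$. Following the radial construction of Su et al. (2026a, Example 2.9), set $f(z)=\frac12K_{\theta(\delta\log\|z\|)}[z]$.

Then $H(z)=K_{\theta(\delta\log\|z\|)}+O(\delta)$ uniformly in $z$. For small $\delta$, the diagonal blocks are therefore bounded by $\rho$, and $\sigma^2_{\min}(\nabla^2_{xy}f)\ge\lambda$. However, $H=K_0$ near the origin and $H=-K_0$ far from it. Thus $\omega\ge2/(\sigma-\rho')>1/L$, and Theorem 1 applies again. □

**Example 1.** Small $\omega$ requires neither good conditioning nor any sign pattern of the curvature. Every quadratic game has $\omega=0$. More generally, let
$$f(z)=\tfrac12z^TKz+\phi(Kz),$$
where $K$ is any invertible symmetric matrix with $\|K\|\le1$, and $\|\nabla^2\phi\|\le\delta<1$. With $\Phi=\nabla^2\phi(Kz)$ we have
$$H^{-1}=K^{-1}-(I+\Phi K)^{-1}\Phi .$$
Hence $\omega\le2\delta/(1-\delta)$, however large $\|K^{-1}\|$ is.

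## 3 PROPOSED ALGORITHM AND THEORETICAL ANALYSIS

### 3.1 Preliminaries

In this section $L\omega$ may be arbitrarily large.

**Assumption 2.** *Assumption 1 holds with $\mathcal Z=\mathbb R^d$. Moreover, $f$ is not affine, $\nabla f$ is $\ell$-Lipschitz with $\ell\ge\rho$, an FNE exists, and $\omega<\infty$.*

We set $1/\mu=\sup_z\|H(z)^+\|$, which is finite, and $\kappa=\ell/\mu$. Note that $\ell\omega\le2\kappa$.

Let $N$ be the common kernel of the Hessians, and let $\Pi$ be the projection onto $N^\perp$. The map $\nabla f$ is invariant under translations by $N$. Its $N$-component is constant, and it is zero because an FNE exists.

We use Hadamard's theorem: a $C^1$ self-map of a Euclidean space whose derivative has a uniformly bounded inverse is a diffeomorphism. Apply it to $\nabla f$ on $N^\perp$, and integrate the derivative of the inverse map along a segment. For all $z,z'$ this gives
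$$\Pi(z-z')=S\big(\nabla f(z)-\nabla f(z')\big),\tag{7}$$
where $S$, which depends on $z$ and $z'$, is an average of matrices $H(\cdot)^+$. In particular, there is an FNE within distance $\|\nabla f(z)\|/\mu$ of every $z$.

The next inequality is our substitute for convexity.

**Proposition 3.** *Suppose that Assumption 2 holds. For every FNE $z^*$ and every $z$,*
$$\langle\nabla P(z),z-z^*\rangle\ge P(z)-\Big(\omega+\frac{L^2\omega^2}{2(L-\rho)}\Big)\|\nabla P(z)\|^2 .$$

*Proof.* Let $g=\nabla P(z)$ and $\Gamma=\langle g_x,v_x\rangle-\langle g_y,v_y\rangle$. By (4) and (5),
$$\nabla f(a)=Lv+(g_x,0),\qquad\nabla f(b)=Lv-(0,g_y).$$
Taylor's inequality in each block gives
$$f(a)-f(\bar z)\le\langle\nabla_xf(a),v_x\rangle+\tfrac\rho2\|v_x\|^2,\qquad f(\bar z)-f(b)\le\langle\nabla_yf(b),v_y\rangle+\tfrac\rho2\|v_y\|^2 .$$
Since $P(z)=f(a)-f(b)-\frac L2\|v\|^2$, we obtain
$$P(z)\le\frac{L+\rho}2\|v\|^2+\Gamma.\tag{8}$$

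By (7), we have $\Pi v=S_1g$ and $\Pi(b-z^*)=S_2\nabla f(b)$, where $S_1,S_2$ are symmetric and $\|S_1-S_2\|\le\omega$. Both $g$ and $\nabla f(b)$ lie in $N^\perp$, so
$$\langle g,b-z^*\rangle-\langle v,\nabla f(b)\rangle=\langle g,(S_2-S_1)\nabla f(b)\rangle\ge-\omega\|g\|\big(L\|v\|+\|g\|\big).$$
Using $z-b=(v_x,0)$, we get
$$\langle g,z-z^*\rangle\ge L\|v\|^2+\Gamma-L\omega\|g\|\|v\|-\omega\|g\|^2 .$$
Subtracting (8) and minimizing over $\|v\|$ proves the claim. □

The gradient of $P$ must be approximated. At a point $z$, we start from $v^0=0$ and compute
$$v^{i+1}=\tfrac1L\big(\nabla_xf(x-v_x^i,y),\ \nabla_yf(x,y+v^i_y)\big),\qquad g_j(z)=\nabla f(x,y+v_y^j)-\nabla f(x-v_x^j,y).$$
Evaluating $g_j(z)$ takes at most $2j+2$ gradients of $f$.

**Lemma 2.** *Suppose that Assumption 2 holds and $2\rho\le L\le2\ell$. Let $\bar L=8\ell^2/L$. Then $\nabla P$ is $\bar L$-Lipschitz, and*
$$\frac{\|\nabla f(z)\|^2}{3L}\le P(z)\le\frac{\|\nabla f(z)\|^2}{L},\qquad \|g_j(z)-\nabla P(z)\|^2\le4^{-j}\bar LP(z).$$

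*Proof.* In (6), write $\alpha=\zeta+(0,u_y)$ and $\beta=\zeta-(u_x,0)$. Taking $u=0$ gives $\nabla^2P\succeq-2\ell I\succeq-\bar LI$. Maximizing over $u$ gives
$$\nabla^2P[\zeta]\le2\ell\|\zeta\|^2+\max_u\Big\{2\sqrt2\,\ell\|\zeta\|\|u\|-\tfrac L2\|u\|^2\Big\}\le\bar L\|\zeta\|^2 .$$

Next, $P(z)$ is the maximum over $u$ of $f(x,y+u_y)-f(x-u_x,y)-\frac L2\|u\|^2$. This function differs from $\langle\nabla f(z),u\rangle-\frac L2\|u\|^2$ by at most $\frac L4\|u\|^2$, which yields the two bounds on $P$. It is also $\frac L2$-strongly concave and vanishes at $u=0$, so $P(z)\ge\frac L4\|v\|^2$.

Finally, the iteration for $v^i$ is a $\frac12$-contraction with fixed point $v$. Hence $\|g_j-\nabla P\|^2\le2\ell^24^{-j}\|v\|^2\le4^{-j}\bar LP$. □

### 3.2 Algorithm

We use one of two parameter settings.

- **General setting:** $L=2\ell$ and $\Theta=4\ell\omega+8(\ell\omega)^2$.
- **Convex setting:** $2\rho\le L\le\min\{2\ell,1/\omega\}$ and $\Theta=0$.

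Let $F=P/\bar L$. By Proposition 3 in the first setting, and by Theorem 1 in the second,
$$\langle\nabla F(z),z-z^*\rangle\ge F(z)-\Theta\|\nabla F(z)\|^2.\tag{9}$$
The method is a momentum scheme whose weights are chosen so that the gradient step pays for the last term of (9).

**Algorithm 1** Accelerated RNI descent

> **Input:** $z^0,L,\Theta,A_0,A_{\rm end}$. Set $w^0=z^0$.
>
> **for** $r=0,1,\dots$, as long as $A_r<A_{\rm end}$, **do**
> 1. Let $\gamma_r>0$ solve $2\gamma_r(\gamma_r+\Theta)=A_r$.
> 2. Let $j_r$ be the least integer with $4^{j_r}\ge8(\gamma_r+\Theta+1)(r+1)^2$.
> 3. Draw $U_r$ uniformly from $[0,1]$, and set $\xi^r=w^r+U_r^{\gamma_r/A_r}(z^r-w^r)$.
> 4. Compute $G^r=g_{j_r}(\xi^r)/\bar L$.
> 5. Set $z^{r+1}=\xi^r-G^r$, $\ w^{r+1}=w^r-\gamma_rG^r$, $\ A_{r+1}=A_r+\gamma_r/2$.
>
> **Output:** the last iterate $z^T$.

### 3.3 Theoretical Analysis

**Theorem 2.** *Suppose that Assumption 2 holds, and use either parameter setting. Each of the following procedures returns a point $z$ with $\mathbb E\|\nabla f(z)\|^2\le\epsilon^2$.*

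1. *Suppose that an FNE lies within distance $D$ of $z^0$, and that $\epsilon\le\ell D/2$. Run Algorithm 1 with $A_0=1$ and $A_{\rm end}=30\ell^2D^2/\epsilon^2$. This uses $O(T_\epsilon\log T_\epsilon)$ gradients, where*
$$T_\epsilon=\frac{\ell D}{\epsilon}+\Theta\log\frac{\ell D}\epsilon .$$
2. *Suppose that $\epsilon\le\|\nabla f(z^0)\|/2$. Run Algorithm 1 successively $\lceil\log_2(\|\nabla f(z^0)\|/\epsilon)\rceil$ times with $A_0=\kappa^2$ and $A_{\rm end}=120\kappa^2$, starting each run from the previous output. The number of gradients is*
$$O\Big((\kappa+\Theta)\log(2\kappa)\log\frac{\|\nabla f(z^0)\|}\epsilon\Big).$$

*Proof.* Let $z^*$ be the FNE nearest to $z^0$, and define
$$\mathcal E_r=A_rF(z^r)+\tfrac12\|w^r-z^*\|^2 .$$
Fix an iteration, condition on the past, and drop the index $r$. Write $g=\nabla F(\xi)$, $e=G-g$ and $\delta=4^{-j}$. By Lemma 2, $\nabla F$ is $1$-Lipschitz and $\|e\|^2\le\delta F(\xi)$.

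First, consider the random mixing. Let $\varphi(\tau)=F(w+\tau(z-w))$ and $\nu=A/\gamma$. The variable $\tau=U^{1/\nu}$ has density $\nu\tau^{\nu-1}$, so
$$\mathbb E\big[AF(\xi)+\gamma\langle g,\xi-w\rangle\big]=A\int_0^1\big(\tau^\nu\varphi(\tau)\big)'d\tau=AF(z).\tag{10}$$

Next, consider the two updates. Smoothness gives
$$F(z^+)\le F(\xi)-\tfrac12\|g\|^2+\tfrac12\|e\|^2,$$
and expanding the square gives
$$\tfrac12\|w^+-z^*\|^2\le\tfrac12\|w-z^*\|^2-\gamma\langle g+e,w-z^*\rangle+\gamma^2\big(\|g\|^2+\|e\|^2\big).$$
By (9) and by Young's inequality, respectively,
$$-\langle g,w-z^*\rangle\le\langle g,\xi-w\rangle-F(\xi)+\Theta\|g\|^2,\qquad -\langle e,w-z^*\rangle\le\tfrac14F(\xi)+\delta\|w-z^*\|^2 .$$
Combining these bounds with (10), we obtain
$$\mathbb E\,\mathcal E^+\le(1+2\gamma\delta)\mathcal E+\Big(\gamma^2+\gamma\Theta-\frac{A^+}2\Big)\mathbb E\|g\|^2+\Big(\delta\Big(\frac{A^+}2+\gamma^2\Big)-\frac\gamma4\Big)\mathbb EF(\xi).$$
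The coefficient of $\mathbb E\|g\|^2$ is negative by the choice of $\gamma$. The coefficient of $\mathbb EF(\xi)$ equals $\gamma\big(\delta(2\gamma+\Theta+\frac14)-\frac14\big)$, which is non-positive by the choice of $j$.

Since $2\gamma_r4^{-j_r}\le\frac1{4(r+1)^2}$, it follows that $\mathbb E\,\mathcal E_T\le e^{\pi^2/24}\mathcal E_0\le2\mathcal E_0$. Lemma 2 converts this into
$$\mathbb E\|\nabla f(z^T)\|^2\le\frac{6A_0\|\nabla f(z^0)\|^2+24\ell^2\|z^0-z^*\|^2}{A_T}.\tag{11}$$

It remains to count the iterations. For $B>0$, let $\gamma_B>0$ solve $2\gamma_B(\gamma_B+\Theta)=B$. The number of iterations with $A_r\in[B,2B)$ is at most
$$1+2B/\gamma_B=1+4(\gamma_B+\Theta)\le1+3\sqrt B+4\Theta.\tag{12}$$

In part 1 we have $\|\nabla f(z^0)\|\le\ell D$, so the right side of (11) is at most $\epsilon^2$. Summing (12) over powers of two gives $T=O(T_\epsilon)$, and each $j_r$ is $O(\log T_\epsilon)$.

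In part 2, (7) gives $\ell\|z^0-z^*\|\le\kappa\|\nabla f(z^0)\|$. By (11), each run reduces the expected squared gradient norm by a factor of at least four. By (12), it has $O(\kappa+\Theta)$ iterations. Since $\Theta=O(\kappa^2)$, each $j_r$ is $O(\log2\kappa)$. □

**Remark 2.** Quadratic games have $\omega=0$, so the lower bounds recalled in Section 1.1 apply to our class. Up to one logarithmic factor, part 2 is therefore optimal among linear-span methods throughout the convex setting. The same holds in the general setting when $\ell\omega=O(\sqrt\kappa)$, which is far beyond the convexity threshold. For the games of Example 1 with fixed $\delta$, it replaces $\kappa^2$ by $\kappa\log2\kappa$.

## 4 A LOWER BOUND

We now show that the dependence on $\omega$ cannot be removed from part 1 of Theorem 2. Following Carmon et al. (2020), a method is *zero-respecting* if its queries and its output use only coordinates in which some earlier gradient was non-zero. This includes all linear-span methods started at the origin, and in particular Algorithm 1.

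**Theorem 3.** *There is an absolute constant $C$ with the following property. For every integer $k\ge2$, some game satisfying Assumption 2 has $\ell\le C$, $\omega\le Ck$ and an FNE of norm at most $C$, while every zero-respecting method with at most $2k$ queries returns a point with $\|\nabla f\|>1/5$.*

*Proof.* We first construct a planar game. Let $\chi(\tau)=\tau_+-\arctan\tau_+$, where $\tau_+=\max\{\tau,0\}$. This function is $C^2$, with $0\le\chi',\chi''\le1$ and $\chi'(1)=\frac12$. Let $R(\beta)=2\sqrt{1+\beta^2}$. For scalars $s,t$, put $\alpha=s+t$ and $\beta=s-t$, and define
$$h_0(s,t)=-s+\chi(\alpha-R(\beta)),\qquad h_k=h_0+\frac{\alpha^2-5\beta^2}{2k}.$$
The Hessian of $h_k$ is bounded uniformly in $k$.

In the coordinates $(\alpha,\beta)$, the second derivative along $(1,0)$ is $\chi''+1/k\ge1/k$. The vector $(R'(\beta),1)$ has squared norm at most $5$, and the second derivative along it is
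$$-\chi'R''+(R'^2-5)/k\le-1/k .$$
So one eigenvalue is at least $1/k$ and the other is at most $-1/(5k)$. Passing to $(s,t)$ doubles the eigenvalues, and hence $\|(\nabla^2h_k)^{-1}\|\le3k$.

The gradient of $h_0$ vanishes at $\beta=-1/\sqrt3$, $\alpha=1+R(\beta)$. At this point $\|\nabla h_k\|=O(1/k)$. By Hadamard's theorem, $\nabla h_k$ has a $3k$-Lipschitz inverse, so $h_k$ has a stationary point of norm $O(1)$.

Next, we hide the variable $t$ behind a chain. The min player controls $s,x_1,\dots,x_k$, and the max player controls $t,y_1,\dots,y_k$. With $\theta=k^{-1/2}$, let
$$f=h_k(s,t)+\sum_{i=1}^k\tilde y_i(\tilde x_i-\tilde x_{i-1}),\qquad \tilde x_0=0,\quad\tilde x_i=x_i-\theta s,\quad\tilde y_i=y_i+6\theta t .$$
The change of variables $(s,t,x,y)\mapsto(s,t,\tilde x,\tilde y)$ and its inverse have norm at most $7$. In the new variables, the Hessian of the bilinear sum has norm at most $2$ and an inverse of norm at most $k$. Consequently $\ell=O(1)$, $\|H^{-1}\|\le147k$ and $\omega\le294k$, and $f$ has a stationary point of norm $O(1)$.

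When the sum is expanded, the term $6st/k$ of $h_k$ cancels:
$$f=h_0(s,t)-\frac2k(s^2+t^2)+y_1(x_1-\theta s)+\sum_{i=2}^ky_i(x_i-x_{i-1})+6\theta tx_k .$$
If $t=0$, the argument of $\chi$ is negative, so $\nabla h_0=(-1,0)$. Order the coordinates as $s,y_1,x_1,\dots,y_k,x_k,t$. For $0\le i\le2k$, a point supported on the first $i$ coordinates then has a gradient supported on the first $i+1$.

After $2k$ queries, the output therefore satisfies $x_k=t=0$. At any such point,
$$\partial_sf+\theta\sum_i\partial_{x_i}f-4\theta\sum_i\partial_{y_i}f=(-1-4\theta^2s-\theta y_1)+\theta y_1+4\theta^2s=-1 .$$
The coefficient vector on the left has norm $\sqrt{18}$. Hence $\|\nabla f\|\ge1/\sqrt{18}>1/5$. □

## 5 CONCLUSION

We characterized the games whose RNI function is convex under all linear perturbations: they are the unconstrained games whose inverse Hessian varies by at most $1/L$. The same quantity $\omega$ bounds the failure of star-convexity, and this gives accelerated rates well outside the convex class.

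Our bounds on the additive cost of $\omega$ do not match. It is at least of order $\ell\omega$, and at most of order $(\ell\omega)^2$ up to logarithms. Since $\ell\omega$ can be of order $\kappa$, the worst-case acceleration question of Su et al. (2026b) remains open. Extending Theorem 2 to stochastic gradients is another direction for future work.
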